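# A Short Convergence Proof for Three-Step Schemes for Generalized General Set-Valued Mixed Quasi Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of C. Shi's existence and convergence theorem for generalized general set-valued mixed quasi variational inequalities with strongly monotone Lipschitz data and Lipschitz parameter dependence of the resolvent. The theorem is false under its printed step size condition, as we show by examples. We prove it under the condition $t+2\kappa+c\delta<1$ on which Shi's argument relies, and in fact under the weaker condition $\sqrt{t^2+\kappa^2}+c\delta<1$. Here $t$ and $\kappa$ are the usual Lipschitz bounds for the forward step and for $I-g$, and $c\delta$ measures the variation of the resolvent. The strict inequality cannot be replaced by a weak one.

## 1. Introduction

Noor [1] studied general variational inequalities through a fixed point equation, and later proposed three-step schemes for them [2]; see [3] for a survey. Shi [4] extended this approach to set-valued operators and a bifunction. His main result consists of an existence and uniqueness statement [4, Theorem 3.1] and the strong convergence of a three-step scheme [4, Theorem 3.2]. This paper gives a simpler proof of both. The separate extragradient method of [4, Section 4] is not considered.

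The result cannot be proved as printed. The argument in [4] needs a certain constant $\theta$ to be less than $1$, and the printed condition [4, (3.3)] does not imply this. Under that condition there may be no solution, and the scheme may fail to converge even when there is one (Examples 4.1 and 4.2). We keep the other hypotheses and obtain all the conclusions whenever $\theta<1$, and more generally under condition (3.2) below.

The simplest earlier argument known to us is the one of [2, 4]. It bounds the fixed point map by repeated triangle inequalities, estimates each of the three steps separately, and ends with an infinite product. We retain Banach's contraction principle and make three changes.

- The set-valued operator is shown to be single-valued, so no selections need to be tracked in the estimates.
- One use of firm nonexpansiveness gives the contraction, with a smaller constant.
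- An invariant ball replaces the estimates for the inner steps. A single telescoping inequality then gives convergence of both the iterates and the selections.

The first and third changes also supply two steps that [4] leaves unproved: that the fixed point map is well defined, and that the selections form Cauchy sequences.

The first idea is not new. Kenderov [5] proved that a monotone operator is single-valued wherever it is lower semicontinuous, and Liu and Li [6] pointed out this phenomenon for set-valued variational inclusions. We include a direct proof. Invariant balls and telescoping sums are standard tools for Fejér monotone sequences. Better conditions for existence are known in special cases: see Nesterov and Scrimali [7] for quasi variational inequalities with $g=I$, and Anh, Hai and Manh [8, Theorem 2.2] for a fixed convex set. We have not seen the constant in Lemma 3.2 elsewhere.

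## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space. Let $CB(H)$ be the family of its nonempty closed bounded subsets, with the Hausdorff metric $D$. We are given
$$N:H\times H\to H,\qquad T,V:H\to CB(H),\qquad g:H\to H,$$
and $\phi:H\times H\to\mathbb R\cup\{+\infty\}$, with each $\phi(\cdot,x)$ proper, convex and lower semicontinuous. This is the standard setting for the resolvents used in [4]. The problem is to find $u\in H$, $w\in Tu$, $y\in Vu$ such that
$$\langle N(w,y),g(v)-g(u)\rangle+\phi(g(v),g(u))\ge\phi(g(u),g(u))\qquad\forall v\in H.\tag{2.1}$$

Fix $\rho>0$ and write $J_x=(I+\rho\,\partial\phi(\cdot,x))^{-1}$. By Moreau [9], $J_x$ is a single-valued map defined on all of $H$, and
$$p=J_xz\iff\langle p-z,v-p\rangle+\rho\phi(v,x)\ge\rho\phi(p,x)\quad\forall v\in H.\tag{2.2}$$
Adding two instances of (2.2) gives firm nonexpansiveness:
$$\|J_xz-J_xz'\|^2\le\langle J_xz-J_xz',z-z'\rangle.\tag{2.3}$$

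**Definition 2.1.** A map $S:H\to H$ is *$m$-strongly monotone* if $\langle Su-Sv,u-v\rangle\ge m\|u-v\|^2$ for all $u,v$.

If such a map is also $\ell$-Lipschitz, expanding the square gives
$$\|(u-Su)-(v-Sv)\|^2\le(1-2m+\ell^2)\|u-v\|^2.\tag{2.4}$$

## 3. Three-step approximation schemes

The following are the hypotheses of [4, Theorem 3.1]. Monotonicity is taken relative to $u-v$, as it is used in [4, (3.6)].

**Assumption 3.1.** There are constants $\alpha,\sigma,\delta>0$ and $\beta,\gamma,\mu,\xi,c\ge0$ such that, for all $u,v,z\in H$:

1. $\langle N(w,z)-N(w',z),u-v\rangle\ge\alpha\|u-v\|^2$ for $w\in Tu$, $w'\in Tv$;
2. $\langle N(z,y)-N(z,y'),u-v\rangle\ge0$ for $y\in Vu$, $y'\in Vv$;
3. $N$ is $\beta$-Lipschitz in its first argument and $\gamma$-Lipschitz in its second;
4. $D(Tu,Tv)\le\mu\|u-v\|$;
5. $D(Vu,Vv)\le\xi\|u-v\|$;
6. $g$ is $\sigma$-strongly monotone and $\delta$-Lipschitz;
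7. $\|J_{g(u)}z-J_{g(v)}z\|\le c\|g(u)-g(v)\|$.

Put
$$L=\mu\beta+\gamma\xi,\qquad t=\sqrt{1-2\rho\alpha+\rho^2L^2},\qquad\kappa=\sqrt{1-2\sigma+\delta^2}.\tag{3.1}$$
Our step size condition is
$$\lambda:=\sqrt{t^2+\kappa^2}+c\delta<1.\tag{3.2}$$
The constant in [4, (3.10)] is $\theta=t+2\kappa+c\delta$. Since $\lambda\le\theta$, condition (3.2) holds whenever $\theta<1$.

**Lemma 3.1.** *Under Assumption 3.1, the set $A(u)=\{N(w,y):w\in Tu,\ y\in Vu\}$ consists of one point $Au$. The map $A$ is $\alpha$-strongly monotone and $L$-Lipschitz.*

**Proof.** Split $N(w,y)-N(w',y')$ at $N(w',y)$. Conditions 1–2 and 3–5 give, respectively,
$$\langle a-b,u-v\rangle\ge\alpha\|u-v\|^2,\qquad\operatorname{dist}(a,A(v))\le L\|u-v\|$$
for all $a\in A(u)$ and $b\in A(v)$. It remains to show that $A(u)$ is a singleton.

Let $a,a'\in A(u)$. Put $e=a-a'$ and $v=u+se$, where $s>0$ and $sL<1$. Every $b\in A(v)$ satisfies
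$$0\le\langle b-a,e\rangle=\langle b-a',e\rangle-\|e\|^2,$$
so $\|e\|\le\|b-a'\|$. Taking the infimum over $b$ gives $\|e\|\le sL\|e\|$, and hence $e=0$. ∎

We may therefore define
$$F(u)=u-g(u)+J_{g(u)}[g(u)-\rho Au].$$

**Lemma 3.2.** *Under Assumption 3.1, the map $F$ is $\lambda$-Lipschitz.*

**Proof.** Given $u,v\in H$, put
$$a=u-v-\rho(Au-Av),\qquad b=u-v-(g(u)-g(v)),$$
$$j=J_{g(u)}[g(u)-\rho Au]-J_{g(u)}[g(v)-\rho Av].$$
The two bracketed arguments differ by $a-b$, so (2.3) gives $\langle b,j\rangle\le\langle a,j\rangle-\|j\|^2$. Therefore
$$\|b+j\|^2\le\|b\|^2+2\langle a,j\rangle-\|j\|^2\le\|b\|^2+\|a\|^2\le(\kappa^2+t^2)\|u-v\|^2,$$
where the last step is (2.4) for $g$ and for $\rho A$. By conditions 6 and 7, $F(u)-F(v)$ differs from $b+j$ by a vector of norm at most $c\delta\|u-v\|$. ∎

**Theorem 3.1.** *Suppose that Assumption 3.1 and (3.2) hold. Then $F$ has a unique fixed point $u$, and the solutions of (2.1) are exactly the triples $(u,w,y)$ with $w\in Tu$ and $y\in Vu$.*

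**Proof.** The fixed point exists and is unique by Lemma 3.2 and Banach's principle. The same principle shows that $g$ is onto, because $v\mapsto x+v-g(v)$ is a $\kappa$-contraction for every $x$. Thus $g(v)$ ranges over $H$ in (2.1). By (2.2), inequality (2.1) then says exactly that $g(u)=J_{g(u)}[g(u)-\rho Au]$, that is, $F(u)=u$. ∎

Uniqueness concerns $u$. The selections need not be unique: for instance, $N$ may be independent of $y$ and $V$ may be a constant ball.

**Algorithm 3.1** ([4]). Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\sum\alpha_n=\infty$. Starting from $u_0\in H$, $w_0\in Tu_0$, $y_0\in Vu_0$, compute
$$\begin{aligned}
p_n&=(1-\gamma_n)u_n+\gamma_nF(u_n),\\
q_n&=(1-\beta_n)u_n+\beta_nF(p_n),\\
u_{n+1}&=(1-\alpha_n)u_n+\alpha_nF(q_n).
\end{aligned}$$
Then choose $w_{n+1}\in Tu_{n+1}$ and $y_{n+1}\in Vu_{n+1}$ with
$$\|w_{n+1}-w_n\|\le\tfrac{n+2}{n+1}D(Tu_{n+1},Tu_n),\qquad\|y_{n+1}-y_n\|\le\tfrac{n+2}{n+1}D(Vu_{n+1},Vu_n).$$

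This is Nadler's selection rule [10], and the choices exist by the definition of $D$. In [4], the values of $F$ are computed from particular selections of $T$ and $V$ at $u_n$, $p_n$ and $q_n$ (the printed $y_n'\in Vu_n$ should read $y_n'\in Vp_n$). By Lemma 3.1, all selections give the same iterates.

**Theorem 3.2.** *Suppose that Assumption 3.1 and (3.2) hold. Then the sequences $u_n,w_n,y_n$ of Algorithm 3.1 converge strongly, and their limits $(u,w,y)$ solve (2.1).*

**Proof.** Let $u$ be the fixed point of $F$, and put $d_n=\|u_n-u\|$. The closed ball with centre $u$ and radius $d_n$ is convex, contains $u_n$, and is mapped into itself by $F$. It therefore contains $p_n$ and $q_n$, so $\|F(q_n)-u\|\le\lambda d_n$. The last step of the algorithm now gives
$$(1-\lambda)\alpha_nd_n\le d_n-d_{n+1}.$$
Thus $d_n$ is nonincreasing and $\sum\alpha_nd_n<\infty$. Since $\sum\alpha_n=\infty$, we get $d_n\to0$.

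Moreover,
$$\|w_{n+1}-w_n\|\le2\mu\|u_{n+1}-u_n\|=2\mu\alpha_n\|F(q_n)-u_n\|\le4\mu\alpha_nd_n.$$
The right side is summable, so $w_n$ converges to some $w$. As $\operatorname{dist}(w_n,Tu)\le\mu d_n\to0$ and $Tu$ is closed, $w\in Tu$. The same argument gives $y_n\to y\in Vu$. By Theorem 3.1, $(u,w,y)$ solves (2.1). ∎

## 4. Examples concerning the step size condition

This section is not needed for the proofs above. With $k=2\kappa$, the condition printed in [4, (3.3)] is
$$\Big|\rho-\frac{\alpha}{L^2}\Big|<\frac{\sqrt{\alpha^2-L^2k(2-k)}}{L},\qquad\alpha>L\sqrt{k(2-k)},\qquad k+c\delta<1.\tag{4.1}$$
Solving $\theta<1$ for $\rho$ gives (4.1) with two changes: $k$ becomes $k+c\delta$ under both square roots, and the denominator $L$ becomes $L^2$. The first two examples show that each discrepancy alone invalidates the printed result. Both have $g=I$, so they also apply if monotonicity is taken relative to $g(u)-g(v)$, as in [4, Definition 2.1].

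We regard $\mathbb C$ as the Euclidean plane. In all three examples $Tu=Vu=\{u\}$ and $\mu=\xi=1$.

**Example 4.1** (no solution under (4.1)). Let $H=\mathbb C$, $g=I$ and
$$N(w,y)=1+\tfrac{3+4i}{10}(w+y).$$
Let $\phi(\cdot,x)$ be the indicator function of the line $\{v:\operatorname{Im}v=\frac34\operatorname{Re}x\}$. Then $J_xz=\operatorname{Re}z+\frac{3i}4\operatorname{Re}x$ for every $\rho$. Assumption 3.1 holds with
$$\alpha=\tfrac3{10},\qquad\beta=\gamma=\tfrac12,\qquad\sigma=\delta=1,\qquad c=\tfrac34.$$
So $L=1$ and $k=0$, and (4.1) holds for $\rho=\frac3{10}$.

A solution must satisfy $\operatorname{Im}u=\frac34\operatorname{Re}u$ and $\operatorname{Re}N(u,u)=0$. But the first equation gives
$$\operatorname{Re}N(u,u)=1+\tfrac15(3\operatorname{Re}u-4\operatorname{Im}u)=1.$$

**Example 4.2** (no convergence under (4.1)). Let $H=\mathbb R$, $g=I$, $\phi=0$ and $N(w,y)=2w+2y$. Take $\alpha=\beta=\gamma=2$, $\sigma=\delta=1$ and $c=0$, so that $L=4$ and $k=0$. Condition (4.1) reads $|\rho-\frac18|<\frac12$, which allows $\rho=\frac12$. Then $F(u)=-u$, and the choice $\alpha_n=\beta_n=\gamma_n=1$ gives $u_n=(-1)^nu_0$. This does not converge when $u_0\ne0$.

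**Example 4.3** (uniqueness can fail when $\lambda=1$). Let $t_0,\kappa_0>0$ satisfy $r:=\sqrt{t_0^2+\kappa_0^2}\le1$. In $H=\mathbb C$ put
$$\zeta=\frac{t_0(t_0+i\kappa_0)}r,\qquad\eta=\frac{\kappa_0(\kappa_0-it_0)}r.$$
These vectors are orthogonal, have lengths $t_0,\kappa_0<1$, and satisfy $\zeta+\eta=r$. Take
$$\rho=1,\qquad N(w,y)=(1-\zeta)w,\qquad g(u)=(1-\eta)u,\qquad m(x)=\frac{(1-r)x}{1-\eta}.$$
Let $\phi(v,x)=-\langle m(x),v\rangle$ for $v\in m(x)+\mathbb R\zeta$, and $\phi(v,x)=+\infty$ otherwise. Then $J_xz=m(x)+Pz$, where $P$ is the orthogonal projection onto $\mathbb R\zeta$.

Assumption 3.1 holds with
$$\alpha=1-\operatorname{Re}\zeta,\quad\beta=|1-\zeta|,\quad\gamma=0,\quad\sigma=1-\operatorname{Re}\eta,\quad\delta=|1-\eta|,\quad c=\frac{1-r}\delta.$$
Hence $t=t_0$, $\kappa=\kappa_0$ and $\lambda=1$. For every real $u$,
$$F(u)=\eta u+(1-r)u+P((\zeta-\eta)u)=(\eta+1-r+\zeta)u=u.$$
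By (2.2), every real $u$ solves (2.1). Thus the strict inequality in (3.2) cannot be relaxed.
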